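# Stability Limits of Self-correcting Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-correcting Q-learning counters the maximization bias by selecting actions with $Q_n-\beta(Q_n-Q_{n-1})$ and evaluating them with $Q_n$. At a constant step size $\alpha$, cancelling the bias among tied Gaussian actions takes $\beta=1/\alpha$. In this paper we ask how large $\beta$ can be before the algorithm fails on problems that have no noise, and hence no bias to remove. If entries are updated in arbitrary order, the exact threshold is $\frac12+\frac{1-\gamma}{2\alpha\gamma}$, so the admissible value of $\alpha\beta$ at small steps is inversely proportional to the horizon. Our main result is that synchronous updates improve this dependence exponentially: their threshold lies between $c_0/[\alpha\ln\frac{e}{1-\gamma}]$ and $1/(\alpha\gamma)$, for an absolute constant $c_0>0$. At $\alpha=1$ it equals $1/[\gamma(2-\gamma)]$. For every $\alpha<1$ and all discounts near one, the bias-cancelling value $\beta=1/\alpha$ makes the algorithm cycle on a deterministic ring with two actions.

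## 1 Introduction

Q-learning (Watkins and Dayan 1992) estimates optimal action values by repeatedly maximizing over its own estimates. When these are noisy, the maximum is too large on average (Thrun and Schwartz 1993). Double Q-learning (van Hasselt 2010) responds by training two tables. Self-correcting Q-learning (Zhu and Rigotti 2021) trains one, and penalizes each action during selection by $\beta$ times the latest change in its value.

Zhu and Rigotti state convergence for every fixed $\beta\geq1$ under diminishing step sizes, and advise raising $\beta$ as rewards become noisier. However, the penalty cannot tell noise from learning. It favors an action whose value has just fallen, and evaluating that action makes other values fall in turn. At a constant step size, the correction may thus sustain the fluctuations that it reacts to. We therefore ask: *how much correction can be applied without losing convergence on noise-free problems?* Ordinary Q-learning converges on all such problems, at every step size in $(0,1]$.

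The answer depends strongly on the order of updates. For arbitrary orders, a contraction argument allows $\alpha\beta$ of order $1-\gamma$, and we show that it is exactly tight. The main contribution of this paper is that synchronous updates allow $\alpha\beta$ of order $1/\ln\frac{e}{1-\gamma}$, whatever the numbers of states and actions. Explicit cycles show that this is optimal up to the logarithm. They also show that the parameter which cancels the bias is unstable at long horizons.

**Related work.** The closest result is Theorem 1 of Zhu and Rigotti (2021), whose step-size assumption excludes our setting. We know of no earlier stability analysis of their algorithm at constant step size. For ordinary Q-learning, constant steps and tied actions can produce a bias of order $\sqrt\alpha$ (Zhang et al. 2024; Zhang and Xie 2026).

Separating selection from evaluation is known to produce cycles in asynchronous policy iteration (Williams and Baird 1993; see Bertsekas and Yu 2012), although synchronous modified policy iteration converges from every start (Canbolat and Rothblum 2013). Our arbitrary-order example is in the spirit of Williams and Baird's. Momentum methods also use consecutive iterates (Goyal and Grand-Clément 2023; Lee 2026), but add their difference to the update. Here the difference affects only the choice of action, so the update is discontinuous.

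Our main proof borrows three ideas. Coupled random walks were used for averaged iterations by Cominetti, Soto and Vaisman (2014) and Bravo and Cominetti (2018). A monotonicity step is a special case of a theorem of Efron (1965). Our weights are of the kind studied by Chover, Ney and Wainger (1973). We prove each fact that we need.

**Paper organization.** Section 2 defines stability and computes the bias-cancelling parameter. Section 3 treats arbitrary update orders, and Section 4 synchronous updates. Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in the Appendices.

## 2 Markov Decision Problems and Self-correcting Q-learning

Consider a finite Markov Decision Process (MDP) with rewards $r(s,a)$, transition kernel $P$, discount $\gamma\in(0,1)$ and optimal values $Q^*$, $V^*$. Action sets may depend on the state. Fix $\alpha\in(0,1]$ and $\beta\geq1$, and write
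$$p=1-\alpha,\qquad \delta=1-\gamma .$$

**Noise-free updates.** Let $Q^-(s,a)$ be the value that the entry $Q(s,a)$ had before its latest update. The algorithm selects and evaluates by
$$\hat a(s)\in\arg\max_a\big\{Q(s,a)-\beta[Q(s,a)-Q^-(s,a)]\big\},\qquad V(s)=Q(s,\hat a(s)).\tag{1}$$
We call the maximized quantity the *score*. At each step, some set of pairs $(s,a)$ is updated by
$$Q^-(s,a)\leftarrow Q(s,a),\qquad Q(s,a)\leftarrow p\,Q(s,a)+\alpha\,[r(s,a)+\gamma (PV)(s,a)].\tag{2}$$
On a deterministic MDP this is the sampled update. Otherwise it is the expected update.

A *sweep* updates all pairs at once. Under sweeps, $Q^-_n$ is exactly the table $Q_{n-1}$ of Zhu and Rigotti. For other orders, we are reading their $Q_{n-1}$ entry by entry.

**Stability.** A triple $(\alpha,\beta,\gamma)$ is *stable under sweeps* if sweeps give $Q_n\to Q^*$ for every finite MDP with discount $\gamma$, all initial tables $Q,Q^-$ and every way of breaking ties. It is *stable in every order* if the same holds for every schedule that updates each pair infinitely often. All our counterexamples are deterministic and involve no ties.

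**The ideal parameter.** An elementary calculation shows which values of $\beta$ are of interest.

**Lemma 1.** *Suppose a state has $M\geq2$ terminating actions, all updated at each step with independent $\mathcal N(0,1)$ rewards. In stationarity,*
$$\mathrm E[V]=\frac{1-\alpha\beta}{\sqrt{1+2\alpha\beta(\beta-1)}}\;\mathrm E[\max_aQ(a)].\tag{3}$$

*Proof.* See Appendix A. ∎

The true value is zero, so the factor in Eqn. (3) is the fraction of the maximization bias that survives. It vanishes only at $\beta=1/\alpha$.

## 3 Updates in arbitrary order

**Theorem 1.** *Let*
$$\beta_{\rm any}=\frac12+\frac{1-\gamma}{2\alpha\gamma}.$$
*If $\beta<\beta_{\rm any}$, the algorithm is stable in every order. If $\beta>\beta_{\rm any}$, it can fail to converge under a periodic schedule on a deterministic MDP with three states and two actions.*

*Proof.* See Appendix A. ∎

**Remarks.** The worst selection occurs when the optimal action has just begun to recover from its lowest value, while a bad action has just begun to fall from its highest. A schedule can freeze a state in this configuration while its predecessors are updated many times. Sweeps cannot freeze a state, and the next section measures how much this helps.

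## 4 Synchronous updates

Let $\beta_{\rm sw}(\alpha,\gamma)$ be the infimum of the values $\beta\geq1$ that are not stable under sweeps. Our main result bounds it from below.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the algorithm is stable under sweeps whenever*
$$\alpha\beta\,\ln\frac{e}{1-\gamma}\leq c_0 .$$

*Proof.* See Appendix B, which takes $c_0=10^{-7}$. ∎

The proof tracks how fast values can fall over time. It approximates $V_n$ from above by a sequence that falls by at most $D$ per sweep, with an error proportional to the rise that is about to follow. Exact Bellman backups erase such errors exponentially fast, because averaging mixes each dip with the rise behind it. After $O(\ln(e/\delta))$ backups we obtain a new approximation with a smaller $D$. The hypothesis keeps the selection losses small over that many backups.

We next bound $\beta_{\rm sw}$ from above. Let $z_-<1<z_+$ be the roots of $\alpha\gamma z^2-z+p=0$, and set
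$$\beta^\dagger=\frac{z_+-z_-}{2-z_--1/z_+}.\tag{4}$$

**Theorem 3.** *(a) If $\beta>\beta^\dagger$, sweeps have an attracting nonconstant cycle on a deterministic ring with two actions. Moreover $1<\beta^\dagger<z_+\leq1/(\alpha\gamma)$, and $\beta^\dagger\to\max\{1,(1-\alpha)/\alpha\}$ as $\gamma\to1$.*

*(b) If $c\gamma>(\sqrt5-1)/2$, there is a deterministic MDP on which sweeps with $\beta=c/\alpha$ have an attracting nonconstant cycle for all sufficiently small $\alpha$.*

For large step sizes, the ring is a worst case or close to one.

**Theorem 4.** *The algorithm is stable under sweeps whenever*
$$\beta<1+\frac{(1-\gamma)^2}{\gamma(1+\alpha-\gamma)}.$$
*Consequently $\beta_{\rm sw}(1,\gamma)=1/[\gamma(2-\gamma)]$. For each fixed $\alpha>1/2$, we have $\beta_{\rm sw}=1+\Theta((1-\gamma)^2)$ as $\gamma\to1$.*

Both theorems are proved in Appendix C.

**Remarks.** First, Theorems 2 and 3 give
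$$\frac{c_0}{\alpha\ln\frac e{1-\gamma}}\leq\beta_{\rm sw}<\frac1{\alpha\gamma}.$$
For $\gamma\geq1/2$, this determines the threshold up to one logarithmic factor, uniformly in $\alpha$.

Second, the ideal parameter $\beta=1/\alpha$ is unstable at long horizons. For $\alpha<1$, the quadratic defining $z_\pm$ takes the value $p-\delta/\alpha$ at $1/\alpha$. Hence $\beta^\dagger<1/\alpha$ whenever $\gamma\geq1-\alpha(1-\alpha)$. By Theorem 3(b), the ideal parameter also fails at every fixed $\gamma>0.619$ once $\alpha$ is small.

Third, most of the bias can still be removed safely. For $\beta=c/\alpha$ with $0<c<1$, the factor in Eqn. (3) is asymptotic to $\frac{1-c}{c}\sqrt{\alpha/2}$ as $\alpha\to0$. For $\gamma\geq1/2$, the smallest surviving fraction compatible with every order is thus of order $\sqrt\alpha/\delta$. Sweeps allow $O(\sqrt\alpha\ln(e/\delta))$.

## 5 Examples

**A two-state cycle.** Take $\alpha=1$, $\beta=2$ and $\gamma=1/2$. In each of two states, *stay* earns $0$, and *switch* earns $-2$ and moves to the other state. Both rows of $Q^*$ equal $(0,-2)$.

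Let the rows of $Q_n$ be $(-1,-4)$ and $(-2,-3)$, and let $Q_{n-1}$ have these rows exchanged. The scores $2Q_{n-1}-Q_n$ are $(-3,-2)$ and $(0,-5)$, so $V_n=(-4,-2)$. The next sweep returns $Q_{n-1}$, and the two tables alternate forever.

**Thresholds at $\gamma=0.99$.** The formulas above give the following rounded values.

| $\alpha$ | $\beta_{\rm any}$ | $\beta^\dagger$ | ideal $\beta$ |
|---|---|---|---|
| 1 | 0.505 | 1.0001 | 1 |
| 0.5 | 0.510 | 1.058 | 2 |
| 0.25 | 0.520 | 3.03 | 4 |
| 0.1 | 0.551 | 9.09 | 10 |

At these step sizes, no $\beta\geq1$ is stable in every order. Zhu and Rigotti recommend $\beta$ between 2 and 4. At $\alpha=0.5$, this whole range is unstable even under sweeps.

## 6 Conclusion and Discussion

We have determined how much self-correction a noise-free problem tolerates. The threshold is exact for arbitrary update orders and for sweeps with $\alpha=1$. For general sweeps at long horizons it is $1/\alpha$ up to a logarithmic factor, and it falls short of the value that cancels the bias.

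These are worst-case statements over MDPs and initial tables. They do not conflict with convergence under diminishing steps, or with good performance on particular tasks. The constant in Theorem 2 is not optimized, and is far too small to serve as a tuning rule.

Two questions remain open: (1) whether the logarithm in Theorem 2 can be removed, and (2) what the exact threshold is for $\alpha<1$. Since $\alpha\beta^\dagger\to1/\gamma$ as $\alpha\to0$, Theorem 3(b) shows that it is not always $\beta^\dagger$.

## Appendix A

**Proof of Lemma 1.** Each entry is a centered Gaussian autoregression with some variance $v$ and lag-one correlation $p$. Its score $Z$ therefore satisfies
$$\mathrm{Cov}(Q,Z)=v(1-\alpha\beta),\qquad \mathrm{Var}(Z)=v[1+2\alpha\beta(\beta-1)].$$
The residual of the regression of $Q$ on $Z$ is centered and independent of all scores. Hence $\mathrm E[V]=\frac{\mathrm{Cov}(Q,Z)}{\mathrm{Var}(Z)}\mathrm E[\max_aZ(a)]$. Finally, $\mathrm E[\max_aZ(a)]=\sqrt{\mathrm{Var}(Z)/v}\;\mathrm E[\max_aQ(a)]$. ∎

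**Conventions.** Subtracting $V^*(s)$ from both tables at $s$ preserves all selections and replaces $r$ by $Q^*-V^*$. In the convergence proofs we therefore assume
$$\max_ar(s,a)=0,\qquad V^*=0,\qquad Q^*=r.$$
By Eqn. (2), the iterates are bounded by $\max\{\|Q_0\|_\infty,\|r\|_\infty/\delta\}$. With $U=Q-Q^-$, Eqn. (1) gives, for every action $a$,
$$\begin{aligned}V(s)&\geq Q(s,a)-\beta U(s,a)+\beta U(s,\hat a(s))\\&=Q^-(s,a)-(\beta-1)U(s,a)+\beta U(s,\hat a(s)).\end{aligned}\tag{5}$$

**Proof of Theorem 1.** Put $\Gamma=\gamma[1+(2\beta-1)\alpha]$. Then $\Gamma-1$ has the sign of $\beta-\beta_{\rm any}$.

*Convergence.* Since every entry is updated infinitely often, its limit points lie between the lower and upper limits of its targets $r+\gamma PV_n$. Thus $B=\limsup_n\max_sV_n(s)$ satisfies $B\leq\gamma B$, and $B\leq0$.

Let $A=-\liminf_n\min_sV_n(s)\geq0$. Up to $o(1)$, the targets and both tables lie entrywise in $[r-\gamma A,r]$, and so $|U|\leq\alpha\gamma A+o(1)$. Eqn. (5), applied to an action with zero reward, gives $A\leq\Gamma A$. If $\Gamma<1$, then $A=0$ and $Q_n\to r$.

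*Failure.* Let $\Gamma>1$ and $\kappa=1-\alpha\gamma$. The states are $\mathbb Z_3$. Both actions lead from $i$ to $i-1$. Action 0 earns $0$ and action 1 earns $-\kappa$. Define two configurations of a state:
$$\text{high: } Q^-=Q=(0,-\kappa);\qquad \text{low: } Q^-=(-\gamma,-\kappa),\quad Q=(-p\gamma,-1).$$
A high state has $V=0$. In a low state, the score of action 1 exceeds that of action 0 by $\Gamma-1$, so $V=-1$.

Suppose that $i$ is low and the other states are high. For a large integer $J$, perform this round:

1. At $i+1$, update action 0 $J$ times and action 1 once.
2. At $i$, update each action $J$ times.
3. At $i+1$, update action 0 once.

In the limit $J\to\infty$, the round leaves $i+1$ low and the others high.

For finite $J$, fix $\eta\in(0,1/2)$ so small that errors of size $\eta$ change neither configuration's selection. If the state being read is within $\eta$ of its intended configuration, the target is within $\gamma\eta$ of its intended value. A single update then keeps the errors at most $\eta$. After $J$ updates, the errors in both tables are at most $\gamma\eta+O(p^{J-1})$, which is at most $\eta$ for large $J$.

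The rounds can therefore be repeated forever. Every three rounds update all pairs, and each round ends with some $V(s)\leq-1+\eta$, obtained from an entry that has changed by about $\alpha\gamma$. Taking also $\eta<\alpha\gamma/4$ shows that $Q_n$ does not converge. ∎

## Appendix B

### Trajectories on the whole time axis

Suppose that a run of sweeps does not converge to $Q^*$. Choose times $n_i\to\infty$ at which it stays away from $Q^*$. Along a diagonal subsequence, $Q_{n_i+n}$ converges and $\hat a_{n_i+n}$ is eventually constant, for each $n\in\mathbb Z$. The limit is a bounded trajectory $(Q_n,V_n)_{n\in\mathbb Z}$ that satisfies Eqns. (1) and (2) and has $Q_0\neq Q^*$.

For a sequence $g=(g_n(s))$, define
$$(\Delta g)_n=g_n-g_{n-1},\qquad (Kg)_n=\sum_{j\geq0}\alpha p^jg_{n-1-j},\qquad Tg=\max_a\,(r+\gamma PKg).$$
Inequalities between sequences are meant at all times and states. We will often use
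$$(\Delta Kg)_n=\alpha\,[g_{n-1}-(Kg)_{n-1}].\tag{6}$$

Unrolling Eqn. (2) gives $Q=r+\gamma PKV$, and hence $V\leq\max_aQ=TV$. In particular $\sup V\leq\gamma\sup V$, so $V\leq0$. Put $A=-\inf V$. Since $Q_0\neq Q^*$, we have $A>0$. To prove stability, it suffices to contradict this.

### Envelopes

In the rest of this appendix we assume the hypothesis of Theorem 2 with $c_0=10^{-7}$. In particular $\alpha\leq1/3$. Set
$$\theta=\tfrac1{64},\qquad\epsilon=20\alpha\beta,\qquad\phi_j=e^{-\alpha j}(1+\alpha j)^{-2},\qquad m=\sum_{j\geq0}\phi_j .$$
We have $\phi_{i+j}\geq\phi_i\phi_j$ and $\phi_j\geq e^{-3\alpha j}$. Also,
$$m\leq\sum_{j\geq0}(1+\alpha j)^{-2}\leq\frac4{3\alpha},\qquad\sum_{j\geq0}\alpha p^j\phi_j\geq\frac{\alpha}{1-pe^{-3\alpha}}\geq\frac14.\tag{7}$$

Let $(\mu g)_n=\sum_{j\geq1}(\phi_{j-1}-\phi_j)g_{n+j}$, which is an average of future values. For bounded $g$ and $D>0$, define
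$$(\Phi_Dg)_n=\sum_{j\geq0}\phi_j\,[(\Delta g)_{n+1+j}+D]=(\mu g)_n-g_n+mD.$$
This measures the coming rise of $g$ relative to a line of slope $-D$. We call $f$ a *$D$-envelope* if
$$V\leq f\leq0,\qquad\Delta f\geq-D,\qquad f-V\leq\theta\,\Phi_Df.\tag{8}$$
For example, $V$ itself is an $A$-envelope.

The operator $T$ is monotone and convex. It satisfies $T0=0$, $T\mu g\leq\mu Tg$, and $T(g+c)=Tg+\gamma c$ for constants $c$. Therefore, for $\lambda\in[0,1]$,
$$g\leq(1-\lambda)g'+\lambda(\mu g''+mD)\ \Longrightarrow\ Tg\leq(1-\lambda)Tg'+\lambda(\mu Tg''+mD).\tag{9}$$
The last condition in (8) has this form, with $\lambda=\theta/(1+\theta)$. Every $D$-envelope thus satisfies
$$T^jf-T^jV\leq\theta\,\Phi_DT^jf\qquad(j\geq0).\tag{10}$$

**Lemma 2.** *Let $g$ be bounded with $u=\Delta g+D\geq0$, and let $h=\Phi_Dg$. Then:*

*(i) $\mu h\leq64h$;*

*(ii) $|\Delta K(g-w)+D|\leq10\alpha Kh$ whenever $0\leq w\leq h$.*

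*Proof.* (i) We have $\phi_{i-1}-\phi_i\leq(e^{3\alpha}-1)\phi_i\leq6\alpha\phi_i$. The coefficient of $u_{n+1+l}$ in $(\mu h)_n$ is thus at most $6\alpha\sum_{i=1}^l\phi_i\phi_{l-i}$. In each product, one index is at least $l/2$. By (7), the sum is at most $2\cdot4\phi_l\cdot\frac4{3\alpha}$, so the coefficient is at most $64\phi_l$.

(ii) From $\phi_{i+j}\geq\phi_i\phi_j$ we get $h_{n-1-i}\geq\phi_ih_{n-1}$. Then (7) gives $h_{n-1}\leq4(Kh)_n$. Also $(Kh)_{n-1}\leq(Kh)_n/p$. Eqn. (6) now yields $|\Delta Kw|\leq4\alpha Kh$.

Next, $(Ku)_{n+1+j}\geq p^{j+1}(Ku)_n$, so
$$(Kh)_n=\sum_j\phi_j(Ku)_{n+1+j}\geq\frac p{4\alpha}(Ku)_n .$$
Hence $0\leq Ku\leq6\alpha Kh$. The claim follows from $\Delta K(g-w)+D=Ku-\Delta Kw$. ∎

The next lemma is the only place where the selection rule enters.

**Lemma 3.** *If $f$ is a $D$-envelope, then for every $j\geq1$,*
$$T^jV-T^{j-1}V\leq\epsilon\,(\mu T^jf+mD-T^{j-1}V).\tag{11}$$

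*Proof.* Let $F=r+\gamma PKf$, so that $Q\leq F\leq Tf$. Lemma 2(ii), with $g=f$ and $w=f-V$, gives
$$|\Delta Q+\gamma D|\leq10\alpha\,\gamma PK\Phi_Df\leq10\alpha\,(\mu F-F+mD).$$
Fix a time and a state, and let $a$ maximize $Q$ there. At both $a$ and $\hat a$ we have $F\geq Q\geq V$. For these two actions, the right side is therefore at most $10\alpha(\mu Tf+mD-V)$.

By Eqn. (5), $TV-V\leq\beta[\Delta Q(a)-\Delta Q(\hat a)]$. This proves (11) for $j=1$. The other cases follow from (9) with $\lambda=\epsilon$. ∎

### Exact backups erase the dips

**Lemma 4.** *If a $D$-envelope exists, then for every $k\geq1$,*
$$\Delta T^{k+1}V\geq-\gamma D-e^{-k/14}(\alpha A+D).$$

*Proof.* Let $f$ be the envelope, and put $W^j_n=(T^jV)_n+\gamma^jDn$. We will show that
$$W^k_x(s)-W^k_y(s)\leq\zeta:=e^{-k/14}(A+D/\alpha)\qquad\text{for all }x<y\text{ and all }s.\tag{12}$$
This suffices. By Eqn. (6), it gives $\Delta KW^k\geq-\alpha\zeta$, and so $\Delta KT^kV\geq-D-\alpha\zeta$. Applying $\gamma P$ multiplies this lower bound by $\gamma$. Adding rewards and maximizing over actions preserves it.

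*Step 1: coupling.* Start independent walks $X_i$ and $Y_i$ at $x$ and $y$. Each moves left by independent steps with law $\Pr(\xi=j)=\alpha p^{j-1}$, $j\geq1$. Conditionally on $Y_1<x$, the position $Y_1$ has the law of $X_1$. Hence
$$(Kg)_x-(Kg)_y=\mathrm E\big[(g_{X_1}-g_{Y_1})\mathbf 1\{Y_1\geq x\}\big]$$
for every $g$ of at most linear growth.

Let $s_0=s$. Draw $s_{i+1}$ from the transition law of an action that attains the maximum in $(T^{k-i}V)_{X_i}(s_i)$. The same action gives a lower bound on $(T^{k-i}V)_{Y_i}(s_i)$. Applying the identity $k$ times, we obtain
$$W^k_x(s)-W^k_y(s)\leq\gamma^k\,\mathrm E\big[(W^0_{X_k}(s_k)-W^0_{Y_k}(s_k))\mathbf 1_{\mathcal E}\big],\tag{13}$$
where $\mathcal E=\{Y_{i+1}\geq X_i\text{ for all }0\leq i<k\}$. On $\mathcal E$ we have $X_i<Y_i$ throughout.

The path $(X_i,s_i)$ is independent of $Y$, and we condition on it from now on. Put $u_t=(\Delta f)_t(s_k)+D\geq0$. On $\mathcal E$, conditions (8) give
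$$W^0_{X_k}(s_k)-W^0_{Y_k}(s_k)\leq-\sum_{X_k<t\leq Y_k}u_t+\theta\sum_{t>Y_k}\phi_{t-1-Y_k}u_t .$$
Let $\nu(t)=\Pr(Y_k=t,\mathcal E)$ and $\pi(t)=\Pr(Y_k=t)$. After multiplying by $\mathbf 1_{\mathcal E}$ and averaging over $Y$, the coefficient of $u_t$ is zero for $t\leq X_k$. For $t>X_k$ it equals
$$c_t=\theta\sum_{j\geq0}\phi_j\nu(t-1-j)-\sum_{i\geq0}\nu(t+i).$$

*Step 2: $\nu/\pi$ is nondecreasing on the support of $\pi$.* Given their sum $d$, the steps $(\xi_1,\dots,\xi_k)$ of $Y$ are uniform over the compositions of $d$ into $k$ positive parts. Add one to a single part, choosing part $i$ with probability $\xi_i/d$. The result is uniform over the compositions of $d+1$, because each of these receives total transition weight $(d+1-k)/d$. Lengthening a step cannot make $\mathcal E$ occur if it did not occur before. Thus $\Pr(\mathcal E\mid Y_k=t)$ is nondecreasing in $t$.

*Step 3: $c_t\leq0$ for $t\leq t_0:=y-\frac{2k}{3\alpha}-\frac1\alpha$.* With $d=y-t$, we have $\pi(t)=\binom{d-1}{k-1}\alpha^kp^{d-k}$. For $d\geq\frac{2k}{3\alpha}$,
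$$\frac{\pi(t-1)}{\pi(t)}=\frac{pd}{d-k+1}\leq\frac{1-\alpha}{1-3\alpha/2}\leq e^\alpha .$$
For $t\leq t_0$, this and (7) imply
$$\sum_{j\geq0}\phi_j\pi(t-1-j)\leq\frac{2\pi(t)}\alpha,\qquad\sum_{0\leq i\leq1/\alpha}\pi(t+i)\geq\frac{\pi(t)}{e\alpha}.$$
By Step 2, both inequalities also hold for $\nu$. Since $2\theta<1/e$, we get $c_t\leq0$.

*Step 4: the remaining terms.* Because $-A\leq f\leq0$, summation by parts gives
$$\sum_{i\geq0}e^{-\alpha i}u_{t'+i}\leq A+2D/\alpha\qquad\text{for every }t'.$$
Take $t'$ to be the least integer exceeding $\max\{Y_k,t_0\}$. Then
$$\sum_{t\geq t'}\phi_{t-1-Y_k}u_t\leq e^{-\alpha(t'-1-Y_k)}\Big(A+\frac{2D}\alpha\Big)\leq e^{\frac\alpha2(Y_k-t_0+1)}\Big(A+\frac{2D}\alpha\Big).$$
Moreover $\mathrm E[e^{-\alpha\xi/2}]=\alpha/(e^{\alpha/2}-p)\leq2/3$, so
$$\mathrm E\big[e^{\frac\alpha2(Y_k-t_0+1)}\big]\leq e^{(1+\alpha)/2}\big(\tfrac23e^{1/3}\big)^k\leq2e^{-k/14}.$$
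Dropping the negative terms and the indicator of $\mathcal E$, the indices $t>t_0$ contribute at most $2\theta e^{-k/14}(A+2D/\alpha)\leq\zeta$. Together with Step 3 and (13), this proves (12). ∎

### Proof of Theorem 2

Take $k=\lceil14\ln(10/\delta^2)\rceil$. Then $k+1\leq35\ln(e/\delta)$, so $(k+1)\epsilon\leq700c_0<10^{-4}$.

*Step 1: improving an envelope.* Let $f$ be a $D$-envelope with $D\geq\alpha\delta A/4$. We claim that $g=T^{k+1}V$ is a $D'$-envelope for $D'=(1-\delta/4)D$.

Monotonicity gives $V\leq TV\leq\dots\leq g\leq0$. Since $\alpha A+D\leq5D/\delta$, Lemma 4 gives
$$\Delta g\geq-(1-\delta/2)D.\tag{14}$$
Let $h=\Phi_Dg$. By Lemma 2(i), $\theta\mu h\leq h$.

Fix $1\leq j\leq k+1$ and put $w=T^jf-g$. By (10) and $T^jV\leq g$, we have $w\leq\theta(\mu w-w+h)$. Therefore
$$(1+\theta)(w-h)\leq\theta\,\mu(w-h).$$
Taking suprema shows that $w\leq h$. It follows that
$$\mu T^jf+mD\leq\mu g+mD+\mu h\leq g+65h.$$

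We insert this in (11), use $T^{j-1}V\geq V$, and sum over $j$:
$$g-V\leq(k+1)\epsilon\,(g-V+65h).$$
Since $(k+1)\epsilon<10^{-4}$, this gives $g-V\leq h/128=\theta h/2$. Finally, (14) implies $\Delta g+D\leq2(\Delta g+D')$, and so $h\leq2\Phi_{D'}g$. This proves the claim.

Starting from the $A$-envelope $V$, finitely many repetitions produce a $D$-envelope $f$ with $D<\alpha\delta A/4$.

*Step 2: such an envelope cannot exist.* Now let $h=\Phi_DTf$. It is nonnegative, because $\Delta Tf\geq-\gamma D$. Adding (10) and (11) at $j=1$ gives
$$Tf-V\leq\theta h+\epsilon(h+Tf-V),$$
and hence $Tf-V\leq2\theta h$. If $P^*$ is the transition matrix of a policy with zero rewards, then
$$f\geq V\geq\gamma P^*Kf-2\theta h.\tag{15}$$

Let $N=\lceil1/(\alpha\delta)\rceil$, and let a bar denote the average over the times $n-N+1,\dots,n$. Since $-A\leq Tf\leq0$, telescoping and (7) give
$$\bar h\leq m(A/N+D)\leq2\delta A.$$
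Averaging (15) gives $\inf\bar f\geq\gamma\inf\bar f-4\theta\delta A$, so $\bar f\geq-4\theta A$.

The bound $\Delta f\geq-D$ implies $f\geq\bar f-(N-1)D\geq\bar f-A/4$. By (8), $V\geq f-\theta(A+mD)\geq f-2\theta A$. Combining these bounds yields
$$A\leq\big(6\theta+\tfrac14\big)A,$$
which contradicts $A>0$. ∎

## Appendix C

When the selections are prescribed, a sweep is a contraction with factor $1-\alpha\delta$ in the maximum norm. A periodic trajectory with strict selections therefore attracts all nearby pairs of initial tables. It suffices to construct such trajectories.

**Proof of Theorem 3(a).** The quadratic $\alpha\gamma z^2-z+p$ is nonnegative at $0$ and negative at $1$, so $0\leq z_-<1<z_+$. Define
$$q_t=\begin{cases}-z_+^t,&t\leq0,\\-z_-^t,&t\geq1,\end{cases}\qquad v_t=\begin{cases}q_t,&t\neq1,\\-z_+,&t=1.\end{cases}$$
Using the root $z_+$ for $t\leq-1$ and the root $z_-$ for $t\geq0$, we find
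$$q_{t+1}=pq_t+\alpha\gamma v_{t+2}\qquad(t\in\mathbb Z).\tag{16}$$
The periodic sums $q^N_t=\sum_lq_{t+lN}$ and $v^N_t=\sum_lv_{t+lN}$ also satisfy (16). Put $\kappa_N=q^N_0-v^N_1$, which tends to $z_+-1>0$ as $N\to\infty$.

The states are $\mathbb Z_N$. Action 0 leads from $i$ to $i-2$ and earns $0$. Action 1 leads to $i-1$ and earns $-\kappa_N$. Set
$$Q_n(i,0)=q^N_{n-i},\qquad Q_n(i,1)=q^N_{n-i-1}-\kappa_N .$$
If action 1 is selected exactly when $n-i\equiv1\pmod N$, then $V_n(i)=v^N_{n-i}$. In that case (16) shows that Eqn. (2) holds.

It remains to check the selections. Let $\sigma_t=q_t-\beta(q_t-q_{t-1})$, and represent $n-i$ by $t$ with $|t|\leq N/2$. The score of action 0 minus that of action 1 is $G_t+o(1)$, where
$$G_t=\sigma_t-\sigma_{t-1}+z_+-1 .$$
The error is uniform in $t$ as $N\to\infty$, because $q$ decays exponentially in both directions. There are three cases.

- For $t\leq0$, we have $\sigma_t-\sigma_{t-1}\geq q_t-q_{t-1}\geq-(1-1/z_+)$. Hence $G_t\geq(z_+-1)^2/z_+>0$.
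- For $t=1$, we have $G_1=z_+-z_--\beta(2-z_--1/z_+)$. This is negative because $\beta>\beta^\dagger$.
- For $t\geq2$, we have $\sigma_t=z_-\sigma_{t-1}\geq\sigma_{t-1}$, since $\sigma_1<0$. Hence $G_t\geq z_+-1>0$.

For large $N$, all selections are thus strict and as required.

Eqn. (4) expresses $\beta^\dagger$ as the average of $z_+$ and $1$ with the positive weights $1-1/z_+$ and $1-z_-$. Also $z_+\leq z_++z_-=1/(\alpha\gamma)$. This gives the stated bounds. The limit follows because the two roots tend to $1$ and $p/\alpha$ as $\gamma\to1$. ∎

**Proof of Theorem 3(b).** Let $\varphi=(\sqrt5-1)/2$, so that $\varphi(1+\varphi)=1$. Choose $N$ with $c\gamma(1-1/N)>\varphi$. The states are $x_i$ and $w_i$ for $i\in\mathbb Z_N$, together with an absorbing state $o$. We assign each action a nominal value $\bar Q$, and prescribe when it is selected. Congruences are modulo $N$.

| State | Successor $s'$ | $\bar Q$ | Selected when |
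|---|---|---|---|
| $x_i$ | $w_{i-1}$ | $0$ | $n\not\equiv i$ |
| $x_i$ | $x_{i-1}$ | $-1$ | $n\equiv i$ |
| $w_i$ | $o$ | $0$ | $n\equiv i$ |
| $w_i$ | $x_{j-1}$, for each $j\neq i$ | $-\varphi$ | $n\equiv j$ |
| $o$ | $o$ | $0$ | always |

Let $V^0_n(s)$ be the nominal value of the prescribed action, and let $\bar V(s)$ be its mean over a period. Choose the rewards $r(s,a)=\bar Q(s,a)-\gamma\bar V(s')$.

With the prescribed selections, Eqn. (2) has a unique $N$-periodic solution $Q_n$. The periodic sequence
$$\bar Q(s,a)+\alpha\gamma\sum_{l=0}^{n-1}(V^0_l-\bar V)(s')$$
solves the same recursion up to $O(\alpha^2)$ per sweep. By contraction, $Q_n=\bar Q+O(\alpha)$. With $\beta=c/\alpha$, the score of $(s,a)$ at time $n$ is therefore
$$\bar Q(s,a)-c\gamma\,(V^0_{n-1}-\bar V)(s')+O(\alpha).$$

Write $\lambda_i=c\gamma(\mathbf 1\{n\equiv i\}-1/N)$. This exceeds $\varphi$ when $n\equiv i$, and is negative otherwise. Up to $O(\alpha)$, the scores in the first four rows are
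$$-\varphi\lambda_i,\qquad-1+\lambda_i,\qquad0,\qquad-\varphi+\lambda_j .$$
For small $\alpha$, the prescribed actions are thus strict maximizers. The scores vary with $n$, so the trajectory is nonconstant. ∎

**Proof of Theorem 4.** Suppose that convergence fails. Take the trajectory from the first subsection of Appendix B, whose construction holds for all parameters. Let $b=\beta-1$ and $D=\sup(-\Delta Q)$. By Eqn. (6), $\Delta Q\leq\alpha\gamma A$.

Eqn. (5), applied to an action with zero reward, gives
$$\delta A\leq b\alpha\gamma A+\beta D.$$
Applied to $a=\hat a_{n-1}(s)$, it gives $\Delta V\geq-b\alpha\gamma A-\beta D$. Since $\Delta Q=\gamma PK\Delta V$, we obtain
$$(1-\beta\gamma)D\leq b\alpha\gamma^2A.$$

The hypothesis reads $b\gamma(\alpha+\delta)<\delta^2$. It implies that $1-\beta\gamma=\delta-b\gamma>0$. Eliminating $D$ gives $\delta(\delta-b\gamma)A\leq b\alpha\gamma A$. As $A>0$, this contradicts the hypothesis.

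At $\alpha=1$, the stated bound equals $1/[\gamma(2-\gamma)]$. So does $\beta^\dagger$, because $z_-=0$ and $z_+=1/\gamma$.

For fixed $\alpha>1/2$, we have $z_-\to p/\alpha<1$ as $\gamma\to1$. The identities
$$(z_+-1)(1-z_-)=\frac\delta\gamma,\qquad\beta^\dagger-1=\frac{(z_+-1)^2}{z_+(2-z_--1/z_+)}$$
then give $\beta^\dagger-1=O(\delta^2)$, which matches the lower bound just proved. ∎
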